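# Sliding Windows Are Easier Than Arbitrary Deletions for k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic algorithms for $k$-center approach the optimal ratio 2 by maintaining one clustering for each of many guesses of the radius. A $(2+\epsilon)$-approximation then costs a factor $1/\epsilon$ in update time, whether points never leave, leave in order of arrival, or leave arbitrarily. We show that this factor can be removed in the first two cases and is inherent in the third.

For sliding windows of at most $N$ points in any metric space, we give a deterministic algorithm with ratio exactly 2 and amortized update time $O(k^3\log_k N)$. For the fully dynamic model, we prove that a $(2+\epsilon)$-approximation requires $\Omega(k/\epsilon)$ amortized distance queries. The lower bound is unconditional, holds for randomized algorithms against an oblivious adversary, and matches the known upper bounds up to logarithmic factors. Together, the two results give a superpolynomial separation between the update times of the two models.

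## 1 INTRODUCTION

A system that clusters a stream of data must also discard data. In the sliding window model it always discards the oldest item. Chan, Guerquin and Sozio [4] argued that applications need more, since an item may have to be withdrawn at any moment. They gave a $(2+\epsilon)$-approximation for $k$-center under arbitrary insertions and deletions, and compared it with the sliding window algorithm of [6]. Behind that comparison lies a basic question: *do arbitrary deletions cost more time than expirations?*

Subsequent work suggests that they do not. The best update time known for ratio $2+\epsilon$ is $k/\epsilon$, up to logarithmic factors, for insertions only [14], for sliding windows [16], and for arbitrary deletions [1]. In each case the factor $1/\epsilon$ comes from guessing the radius in powers of $1+\epsilon$. The static problem needs no guesses, as Gonzalez's algorithm attains ratio 2 in $O(k)$ time per point [10]. To our knowledge, no published dynamic algorithm for general metrics attains ratio 2 in sublinear time, and no published lower bound on the update time grows with $1/\epsilon$.

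We show that the answer to the question is yes, by means of two results.

First, *sliding windows need no $\epsilon$*. We maintain a 2-approximation deterministically in $O(k^3\log_k N)$ amortized time, and in $O(k^2\log_k N)$ if there are no deletions (Theorem 5.2). Any smaller ratio is NP-hard [13]. The algorithm only compares distances, so its cost does not depend on their range. It also tolerates deletions of random points (Theorem 5.3).

Second, *arbitrary deletions force the factor $k/\epsilon$*. Every fully dynamic $(2+\epsilon)$-approximation makes $\Omega(k/\epsilon)$ distance queries per update when $N$ is large. A bound of $\Omega(k/(\epsilon\log\frac1\epsilon))$ holds already when $N$ is quasi-polynomial in $k/\epsilon$ (Corollary 6.6). Both bounds hold even if all deletion times are announced and all distances lie in $[1,3]$.

Consequently, for every constant $h$ there are parameters for which sliding windows take $O(k^3)$ time per update and arbitrary deletions take $\Omega(k^h)$. The lower bound also shows that our algorithm cannot be deamortized (Corollary 6.7).

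Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 describes the algorithm and Section 5 bounds its cost. Section 6 proves the lower bound, and Section 7 lists what remains open.

## 2 RELATED WORK

Static 2-approximations are due to Gonzalez [10] and to Hochbaum and Shmoys [12]. For insertions only, Charikar et al. [5] obtained ratio 8, and McCutchen and Khuller [14] obtained $2+\epsilon$. Work on sliding windows has mostly aimed at small space. The ratio $6+\epsilon$ of [6] was recently improved to $4+\epsilon$ by Giliberti, Hajiaghayi and Monemizadeh [9], who also obtain $2+\epsilon$ in space proportional to $\sqrt N$. We study time, and, like [4], we store all current points.

The closest results are those of Bateni et al. [1] and Moretti et al. [16]. The former reduce the factor $k^2$ of [4] to nearly $k$, and prove a lower bound of $\Omega(k)$ inherited from the static problem. Their stronger lower bounds require an adversary that chooses the metric adaptively. The latter give a deterministic algorithm for points whose deletion times are known on arrival, which covers sliding windows. Both papers leave a gap of at least $1/\epsilon$ between the upper and lower bounds. Bhattacharya et al. [3] name ratio 2 with update time about $k$ as the best one could hope for. They and [11] obtain larger constant ratios with few changes of centers. Table 1 compares the bounds.

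| | model | ratio | amortized update time |
|---|---|---|---|
| [6] | sliding window | $6+\epsilon$ | $O(k\log\delta/\epsilon)$ |
| [4] | fully dynamic | $2+\epsilon$ | $O(k^2\log\delta/\epsilon)$ |
| [1] | fully dynamic | $2+\epsilon$ | $O((k+\log N)\log N\log\delta/\epsilon)$ |
| [16] | known deletion times | $2+\epsilon$ | $O(k\log\delta/\epsilon+\log N)$ |
| Theorem 5.2 | sliding window | $2$ | $O(k^3\log_k N)$ |
| Theorem 5.2 | insertions only | $2$ | $O(k^2\log_k N)$ |
| Corollary 6.6 | fully dynamic, even with known deletion times | $2+\epsilon$ | $\Omega(k/\epsilon)$ |

**Table 1:** Known and new bounds. Here $\delta$ is the ratio of the largest to the smallest distance.

We borrow several ideas. Narrowing an interval of candidate radii by testing its breakpoints is Megiddo's parametric search [15]. Setting aside the data that stay fixed during a time interval goes back to [2, 7]. Scanning old points from newest to oldest is the reverse greedy scan of [9], and [16] similarly prefers long-lived centers. Our lower bound uses epochs of geometrically decreasing length, as in [8], together with the familiar device of hiding a modified point from the algorithm's queries (see [1, 9]).

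## 3 NOTATION AND DEFINITIONS

For finite sets $C,X$ in a metric space, let $d(x,C)=\min_{y\in C}d(x,y)$ and $\mathrm{rad}(C,X)=\max_{x\in X}d(x,C)$. Let $\mathrm{sep}(C)$ be the smallest distance between two points of $C$. An empty minimum is $\infty$ and an empty maximum is $0$. Logarithms are in base 2 unless indicated.

**Definition 3.1 ($k$-Center).** Let $\mathrm{OPT}$ be the minimum of $\mathrm{rad}(C,X)$ over all $C\subseteq X$ with $|C|\le k$. A set of at most $k$ centers is a $\gamma$-approximation if its radius is at most $\gamma\cdot\mathrm{OPT}$.

**Definition 3.2 (Covers and Witnesses).** A *cover at $\rho$* is a set $C\subseteq X$ with $|C|\le k$ and $\mathrm{rad}(C,X)\le\rho$. A *witness at $\rho$* is a set $W\subseteq X$ with $|W|=k+1$ and $\mathrm{sep}(W)\ge\rho$.

Two points of a witness share an optimal center, so a witness at $\rho$ proves that $\rho\le2\,\mathrm{OPT}$. Hence a cover at $\rho$ is a 2-approximation if $\rho=0$ or if there is a witness at $\rho$.

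**Update Models.** The current set $X$ starts empty and never has more than $N$ points, where $2\le k\le N$. A distance query between two points inserted so far takes unit time.

In the *sliding window model*, each update inserts an arbitrary point or deletes the oldest one. The two kinds may interleave freely, so windows of fixed size and windows of fixed duration are both included.

In the *fully dynamic model* of [4], any point may be deleted. The metric and the updates are fixed before the algorithm makes its random choices.

## 4 ALGORITHM

The algorithm of [4] keeps a greedy clustering for each guess of the radius, and each of them is either a cover or a witness. A witness at $\alpha$ and a cover at $\beta$ certify the ratio $2\beta/\alpha$. For ratio 2 we need both at the same radius, and no fixed list of guesses provides this.

On a set of points that does not change, however, $k+1$ clusterings serve all radii: the prefixes of Gonzalez's traversal. We therefore guess only the radii at which the prefix changes. Once we find a witness at one of them and a cover at the next, we can commit to one prefix and forget the points it covers. What remains is a smaller problem on the points that are new or about to expire, and we solve it recursively.

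The commitment must be revised, and the recursion restarted, when the outcome of a guess changes. Under arbitrary deletions this can happen at every step. In a sliding window, we can arrange that it happens only $O(k)$ times per guess, however long the guess is in use.

### 4.1 Clusterings for an Interval of Radii

**Definition 4.1 (Net).** Let $0\le\alpha<\beta\le\infty$. A set $I\subseteq S$ is an *$[\alpha,\beta]$-net* of $S$ if $\mathrm{sep}(I)\ge\beta$ and one of the following holds:

- $|I|=k+1$;
- $|I|\le k$ and $\mathrm{rad}(I,S)\le\alpha$.

The empty set is a $[0,\infty]$-net of itself. Algorithm 1 extends a net to a further set $Q$ of points.

**Algorithm 1** Splitting an Interval

```
procedure Split(I, α, β, Q)
    while |I| ≤ k and rad(I, Q) > α do
        x ← a point of Q farthest from I;   ρ ← d(x, I)
        if ρ < β then
            output the piece [ρ, β] with net I        ▷ ρ is called a cut
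            β ← ρ
        I ← I ∪ {x}
    output the piece [α, β] with net I
```

**Lemma 4.2.** *Let $I$ be an $[\alpha,\beta]$-net of $S$. In $O(k|Q|+k^2)$ time, Split divides $[\alpha,\beta]$ into pieces by at most $k$ cuts, and gives a net of $S\cup Q$ for each piece. The net $I_\rho$ that is output with a cut $\rho$ satisfies*
$$1\le|I_\rho|\le k,\qquad \mathrm{rad}(I_\rho,S\cup Q)\le\rho\le\mathrm{sep}(I_\rho).$$

*Proof.* The loop preserves $\mathrm{sep}(I)\ge\beta>\alpha$. Whenever $|I|\le k$, the input net also had at most $k$ points, so $\mathrm{rad}(I,S)\le\alpha$. A piece output inside the loop has $\mathrm{rad}(I,Q)=\rho>\alpha$. The last piece has $|I|=k+1$ or $\mathrm{rad}(I,Q)\le\alpha$. Thus every output is a net of $S\cup Q$ for its piece.

If $I$ is empty, then $\rho=\infty$ and no cut is made. The cuts therefore occur at distinct sizes $|I|\in\{1,\dots,k\}$. Storing $d(x,I)$ for each $x\in Q$ gives the time bound. □

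### 4.2 Data Structure

**Phases.** Time is divided into phases. Suppose a phase starts just after an update that leaves $n$ points, and let $M$ be the largest power of two with $M\le n/2+1$. The phase consists of the times $\tau=0,\dots,M-1$, with one update between consecutive times. The next update starts a new phase.

Set $\kappa=k(2k+1)$, and let $\lambda$ be the smallest power of two that is at least $2(\kappa+1)$. The structure has levels $j=0,\dots,H$, where $H=\lceil\log_\lambda M\rceil$. Level $j$ has *period* $m_j=\max\{1,M/\lambda^j\}$. It is built at every time divisible by $m_j$, and possibly at other times.

**Building a level.** Suppose level $j$ is built at time $\tau$. Its *deadline* $e$ is the last time before the next multiple of $m_j$, so this build will process at most $e-\tau<m_j$ updates. It classifies the points as follows:

- the $e-\tau$ oldest current points are *fragile*;
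- the other current points are *settled*;
- points inserted after the build are *new*.

There are enough points for this, since $|X|\ge n-\tau\ge e-\tau$.

Every level has one *active piece*, defined in Section 4.4. To build level $j\ge1$, we run Split on the active piece of level $j-1$ and its net. The set $Q$ consists of the points that are settled at level $j$ but not at level $j-1$. To build level 0, we run Split on $[0,\infty]$ and the empty net, with $Q$ the set of all settled points.

**Lemma 4.3.** *Every deletion processed by a build removes one of its fragile points. Every point settled at level $j-1$ is settled at level $j$. Moreover, $|Q|\le2m_{j-1}$ for $j\ge1$, and $|Q|<4M$ for $j=0$.*

*Proof.* A build processes at most $e-\tau$ updates, and its fragile points are the $e-\tau$ oldest. This gives the first claim.

Suppose level $j-1$ was last built at time $\tau'\le\tau$, with deadline $e'$. Since $m_j$ divides $m_{j-1}$, we have $e\le e'$. At time $\tau$, at least $(e'-\tau')-(\tau-\tau')\ge e-\tau$ of its fragile points remain. They are the oldest points, so they include all fragile points of level $j$. This gives the second claim.

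For $j\ge1$, the set $Q$ consists of fragile and new points of level $j-1$, and there are fewer than $m_{j-1}$ of each kind. For $j=0$ we have $|Q|\le n<4M$. □

By induction on the level, each piece carries a net of the settled points of its level.

### 4.3 Insertions and Deletions

For each of its cuts $\rho$, a level keeps a *monitor*. The monitor stores the list $Z$ defined by the following scan.

> Start with $Z=I_\rho$. Examine the new points from oldest to newest, and then the remaining fragile points from newest to oldest. Append a point $x$ if $d(x,Z)>\rho$. Stop as soon as $|Z|=k+1$.

By Lemma 4.2, the list $Z$ is a witness at $\rho$ if $|Z|=k+1$, and a cover at $\rho$ otherwise. We call this outcome the monitor's *verdict*. Let $P$ be the part of $Z$ that consists of settled and new points. The monitor runs the scan when it is created, and then handles updates as follows.

**Insertion of $x$.** If $|P|\le k$ and $d(x,P)>\rho$, append $x$ to $P$, reset $Z$ to $P$, and repeat the scan of the fragile points. Otherwise the scan passes over $x$ or stops before it, so $Z$ is unchanged.

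**Deletion of the oldest point $x$.** Remove $x$ from $Z$ if it is there. The point $x$ is fragile and comes last in the scan, so no other decision depends on it.

**Lemma 4.4 (Stability).** *During one build of level $j$, a monitor changes its verdict at most $2k+1$ times and spends $O(k^2m_j)$ time.*

*Proof.* By Lemma 4.3, no point of $P$ is deleted. Since $1\le|P|\le k+1$, the scan is repeated at most $k$ times. Only a repeated scan can turn a cover into a witness, and verdicts alternate, so there are at most $2k+1$ changes. Each scan takes $O(km_j)$ time. Each of the fewer than $m_j$ updates takes $O(k)$ further time. □

### 4.4 All Pieces Together

The *active piece* of a level is the piece immediately above its highest cut whose monitor holds a witness. If there is no such cut, it is the lowest piece. At the start of a phase we build levels $0,\dots,H$ in order. Later updates are handled by Algorithm 2.

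**Algorithm 2** Processing the Update at Time $\tau$

```
apply the update to X
for j ← 0, ..., H do
    if m_j divides τ, or level j−1 was rebuilt or changed its active piece
    in this step then
        rebuild level j and its monitors
    else
        pass the update to the monitors of level j
    determine the active piece of level j
```

Let $[\alpha,\beta]$ be the active piece of level $H$, and let $I$ be its net. If $|I|\le k$, we report $I$. Otherwise we report the cover held by the monitor at $\beta$.

**Lemma 4.5.** *The reported set is well defined and is a 2-approximation.*

*Proof.* We claim that the active piece $[\alpha_j,\beta_j]$ of each level $j$ has two properties:

1. either $\alpha_j=0$, or a monitor of level at most $j$ holds a witness at $\alpha_j$;
2. either $\beta_j=\infty$, or a monitor of level at most $j$ holds a cover at $\beta_j$.

For an endpoint that is a cut of level $j$, this follows from the choice of the active piece. Any other endpoint is the corresponding endpoint of the interval that level $j$ divides. That interval is $[0,\infty]$ for $j=0$. For $j\ge1$ it is the current active piece of level $j-1$, by Algorithm 2. The claim follows by induction.

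Since $m_H=1$, level $H$ has just been built and all points are settled there. Thus $I$ is an $[\alpha,\beta]$-net of $X$. If $|I|\le k$, then $I$ is a cover at $\alpha$, and property 1 certifies it. Otherwise $I$ is a witness at $\beta$. In particular $\beta<\infty$, so the cover of property 2 exists, and $I$ certifies it. □

## 5 AMORTIZED ANALYSIS

### 5.1 Insertions and Expirations

One build can force about $\kappa$ builds of the next level, but those are $\lambda$ times smaller. Restarts therefore increase the total work by only a constant factor, as we now verify.

**Lemma 5.1 (Number of Builds).** *In one phase, level $j$ is built at most $2M/m_j$ times.*

*Proof.* Let $f_j$ be the number of builds. We have $f_0=1$ and $f_H\le M$, so let $0<j<H$. The active piece of a level changes only when one of its at most $k$ verdicts changes. By Lemma 4.4, this happens at most $\kappa$ times per build. Using $m_{j-1}=\lambda m_j$ and induction,
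$$f_j\le\frac M{m_j}+(\kappa+1)f_{j-1}\le\frac M{m_j}+\frac\lambda2\cdot\frac{2M}{\lambda m_j}=\frac{2M}{m_j}.\qquad\square$$

**Theorem 5.2.** *In the sliding window model, a deterministic algorithm maintains a 2-approximation for $k$-center in any metric space. It processes any $T$ updates in $O(Tk^3\log_kN)$ time and uses $O(N+k^2\log_kN)$ space. For sequences known to contain no deletions, the time can be reduced to $O(Tk^2\log_kN)$.*

*Proof.* Correctness is Lemma 4.5. In a build of level $j$, Split takes $O(k\lambda m_j)$ time by Lemmas 4.2 and 4.3. The monitors take $O(k^3m_j)$ time over the life of the build, and this also pays for finding the active piece at every step. Since $\lambda=O(k^2)$, Lemma 5.1 bounds the cost of a phase by
$$O\big(k^3M(H+1)\big)=O(k^3M\log_kN).$$
A complete phase accounts for $M$ updates, and the last phase has $M\le T$. This proves the time bound. Each level stores $O(k^2)$ words, and Split needs $O(N)$ temporary space.

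If there are no deletions, we declare no point fragile. A monitor then spends $O(km_j)$ time and changes its verdict at most once. We may therefore take $\kappa=k$, so that $\lambda=O(k)$ and a build costs $O(k^2m_j)$. □

### 5.2 Random Deletions

Chan et al. [4] consider deletions of uniformly random points as a warmup. Such deletions do not bring back the dependence on $\epsilon$.

**Theorem 5.3.** *Suppose an update may also delete a point chosen uniformly at random from $X$, independently of the past. Then a 2-approximation can be maintained in the time of Theorem 5.2, plus $O(k^5\log_k^2N)$ expected time for each such deletion.*

*Proof.* Call a point *pinned* if it occurs in a stored net or monitor list. There are $O(k^2\log_kN)$ pinned points. If a random deletion removes a pinned point, we abandon the phase and start a new one.

Otherwise, we run Algorithm 2 with a deletion that changes no monitor. Removing an unpinned point leaves every net a net of the remaining settled points, and it does not alter the result of any scan. Every update still removes at most one point. Hence the proof of Lemma 4.3 still shows that expiring points are fragile and that the settled sets are nested, and the rest of the analysis applies.

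Before any update within a phase we have $|X|\ge n-(M-2)\ge M$. A random deletion thus abandons the phase with probability $O(k^2\log_kN/M)$. When it does, we charge it the whole cost of that phase, which is $O(k^3M\log_kN)$. All other phases are paid for as before. □

## 6 LOWER BOUND FOR ARBITRARY DELETIONS

We count only distance queries. The algorithm may know the whole sequence of operations and the role of every point. It may query deleted points, and even use them as centers.

**Intuition.** We use $B\approx1/\epsilon$ radii. In each round, a few short-lived points make one of these radii optimal and leave the algorithm a single spare center. Most other points arrive in blocks, on several time scales. An old block is so large that the algorithm cannot check younger centers against all of its points. It must therefore be covered by a center that is at least as old. This forces a succession of choices, ending in $g$ centers that depend on the radius, where $g$ is nearly $k$. Finally, every point of a "crowd" is close to just one of these $g$ centers. Finding that center takes $\Omega(g)$ queries, for each of the $B$ radii.

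### 6.1 The Update Sequence

Fix positive integers $g,h,c,s$ with $cs\ge2$ and $k\ge7ghc$. Put
$$b=cs,\qquad B=b^h,\qquad L=hs,\qquad\mu=gkB.$$

A *label* is a string over $\{0,\dots,b-1\}$ of length at most $h$. Labels of equal length are compared lexicographically. Labels of length $h$ are identified with the integers $r=0,\dots,B-1$, and $r[j]$ denotes the prefix of $r$ of length $j$.

A nonempty label $\sigma$ has a parent $\sigma^-$, obtained by dropping its last digit $a$. Its *color* is $a\bmod c$, and its *tier* is
$$(|\sigma|-1)s+\lfloor a/c\rfloor+1\in\{1,\dots,L\}.$$
The empty label has tier 0. We use two properties of tiers:

- **(T1)** A longer label has a larger tier.
- **(T2)** Of two siblings with the same color, the larger one has the larger tier.

There are two *sides*, each with $g$ *chains*. The update sequence is a single 0-epoch, where epochs are defined as follows. Inserted points are always fresh, and deletions are made in reverse order of insertion.

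- An *$\ell$-epoch*, for $0\le\ell\le L$, inserts a *block* of $\mu^{L+1-\ell}b^{h-|\sigma|}$ points for each chain and each label $\sigma$ of tier $\ell$. It then runs $\mu$ consecutive $(\ell+1)$-epochs, and deletes its blocks.
- An *$(L+1)$-epoch* inserts a *crowd* of $kB$ points for each side, runs rounds numbered $r=0,\dots,B-1$, and deletes the crowds.
- A *round* inserts $k-1$ *hubs* and $k-1$ *pendants*, and then deletes them. Its *checkpoint* is the moment when all of them are present.

During a round, each chain has exactly one block $V_\sigma$ for each label $\sigma$. The total number of rounds is $J=B\mu^{L+1}$.

The $(L+1)$-epochs contain at most $8kJ$ updates. For each chain and label $\sigma$, a total of $\mu^{L+1}b^{h-|\sigma|}$ block points are inserted. Blocks therefore account for $4g(h+1)J\le2kJ$ updates, and the sequence has at most $10kJ$ updates in all.

### 6.2 The Metric

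For each crowd point $y$ and each $r$, choose a chain $\chi(y,r)$ on the side of $y$, uniformly and independently.

In a round numbered $r$, call a label $\pi$ *past* if $\pi<r[|\pi|]$. We partition the current blocks and crowds into *parts*. Each chain has the following parts.

- $K_0$ consists of $V_\emptyset$ and the blocks with past labels.
- For $1\le j<h$, the part $K_j$ consists of $V_{r[j]}$ and the blocks $V_\pi$ such that $|\pi|=j+1$, $\pi^->r[j]$, and $\pi$ has the color of $r[j+1]$.
- $K_h$ consists of $V_r$ and the crowd points $y$ for which $\chi(y,r)$ is this chain.
- The remaining blocks are grouped by the length and color of their labels into $hc$ parts, some of which may be empty.

This gives $2g(h+1+hc)\le k-1$ parts. We add empty parts on the first side to obtain exactly $k-1$. Each part receives one pendant of the round as a further member, and is assigned one hub. Hubs are not members of parts.

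Let $R_r=2+r/B$. Distances between distinct points are defined as follows.

- **(D1)** A hub of a round numbered $r$ is at distance $R_r/2$ from the members of its part.
- **(D2)** The distance is 2 between any two hubs of the same side, between two points of the same crowd, and between a pendant and the other members of its part.
- **(D3)** Suppose a block point shares a part in some round with a block or crowd point. Their distance is $R_r$, where $r$ is the smallest number of such a round.
- **(D4)** All other distances are 3.

We call this the *base instance*.

The *targets* of a round numbered $r$ are the two current crowds and the current blocks $V_{r[0]},\dots,V_{r[h]}$ of every chain. There are $2g(h+1)+2\le k$ targets. *Planting* a point $x$ of a target in that round modifies the base instance as follows.

- If the target is a block of tier $\ell$, let $E$ be the $(\ell+1)$-epoch containing the round. Set to 3 the distance from $x$ to every point inserted during $E$.
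- If the target is a crowd, set to 3 the distances from $x$ to the hubs and pendants of the round, and to the current blocks $V_r$ of all chains.

**Lemma 6.1.** *The base instance and every planted instance are metrics. If $0\le\epsilon\le1/(2B)$, then at the checkpoint of the planted round every $(2+\epsilon)$-approximation has radius at most $R_r$.*

*Proof.* All distances lie in $[1,3]$, and only those in (D1) are below 2. Thus $d(u,v)>d(u,w)+d(w,v)$ is possible only if both terms on the right come from (D1).

In the base instance there are two cases. If $w$ is a hub of a round numbered $r$, then $u$ and $v$ belong to its part, so $d(u,v)\le R_r$ by (D2) and (D3). Otherwise $u$ and $v$ are hubs of one side, at distance 2. The triangle inequality holds in both cases.

Planting only increases distances from $x$. A violation would therefore need an increased pair $(x,v)$ lying in the part of a hub $w$ for which $d(x,w)$ was not increased. If $x$ is a block point, then $v$ exists only during $E$, so $w$ was inserted during $E$. If $x$ is a crowd point, it can share a part with $v$ only in the planted round. In both cases $d(x,w)$ was increased, so there is no violation.

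At the checkpoint, the $k-1$ hubs together with $x$ show that $\mathrm{OPT}\le R_r/2$. We have $(2+\epsilon)R_r/2<R_r+1/B$, and no distance lies strictly between $R_r$ and $R_r+1/B$. □

### 6.3 Every Solution Is Vulnerable

**Lemma 6.2.** *Fix a round numbered $r$ and a set $C$ of at most $k$ points inserted up to its checkpoint. There is a target such that planting any one of its points makes the radius of $C$ at the checkpoint exceed $R_r$.*

*Proof.* Planting only increases distances, so we may assume that $C$ has radius at most $R_r$ in the base instance.

A pendant is within $R_r$ only of the members and the hub of its part. For each of the $k-1$ parts, $C$ thus contains a member or the hub. At most one further point of $C$ remains. Hence on one of the two sides, $C$ has exactly one such *representative* for each part, and no other point. We work on this side, whose points are at distance 3 from all others. Call a part $K_j$ *good* if its representative lies in $V_{r[j]}$, and *bad* otherwise.

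*Case 1: all parts $K_j$ of all chains on this side are good.* Plant any point $x$ of the crowd. Two kinds of current points can remain within $R_r$ of $x$:

- crowd points, each of which lies in some $K_h\setminus V_r$;
- points of blocks $V_{r'}$ with $r'<r$, each of which lies in some $K_0\setminus V_\emptyset$.

None of them is a representative, so $d(x,C)>R_r$.

*Case 2: some chain has a bad part.* Let $K_j$ be its bad part of smallest index, put $\sigma=r[j]$, and plant any $x\in V_\sigma$. Suppose that some representative $y$ is still within $R_r$ of $x$.

Then $y$ was not inserted during $E$, so it lies in a block $V_\pi$ whose tier is at most that of $\sigma$. By (D3), the points $x$ and $y$ share a part in a round numbered $r'\le r$. In particular, they belong to the same chain. We have $\pi\ne\sigma$ because $K_j$ is bad, and $|\pi|\le j$ by (T1). It follows that $j\ge1$.

Since $r'\le r$, we have $r'[j]\le\sigma$. If equality held, all other blocks in the part of $x$ in round $r'$ would have longer labels. Hence $r'[j]<\sigma$. By the definition of the parts in round $r'$, one of the following holds.

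1. $\pi=r'[j-1]<\sigma^-$.
2. $\pi$ has the length and color of $\sigma$, and $\pi<\sigma$.
3. $\pi$ has the length and color of $\sigma$, and $\pi>\sigma$.

In the first two cases $\pi$ is past in round $r$, so $y\in K_0\setminus V_\emptyset$ and $K_0$ is bad. In the third case $\pi$ is not a sibling of $\sigma$, by (T2). Thus $j\ge2$ and $\pi^->\sigma^-$, so $y\in K_{j-1}\setminus V_{r[j-1]}$ and $K_{j-1}$ is bad. Each case contradicts the choice of $j$. Therefore $d(x,C)>R_r$. □

### 6.4 Counting Queries

Run a deterministic algorithm on the base instance, and let $q$ be its total number of queries. We say that a point $x$ of a target is *exposed* for a round numbered $r$ in the following cases.

- The target is a block, and a query involving $x$ is made during the corresponding epoch $E$.
- The target is a crowd, and at some time the algorithm queries $x$ against a block point, the pendant or the hub of its part in this round.

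If $x$ is not exposed, then no distance changed by planting $x$ is queried up to the checkpoint. The algorithm therefore reports the same centers there in the base instance and in the planted instance. A round is *spoiled* if more than half of the points of one of its targets are exposed.

**Lemma 6.3.** *The expected number of spoiled rounds is at most $8\,\mathbb E[q]/\mu$.*

*Proof.* Consider a block $V$ with label $\sigma$ and tier $\ell$, and an $(\ell+1)$-epoch $E$ during its life. The block is a target in $\mu^{L-\ell}b^{h-|\sigma|}=|V|/\mu$ rounds of $E$. For $V$ to spoil them, more than $|V|/2$ query endpoints must fall in $V$ during $E$. Each of the $2q$ endpoints counts for at most one pair $(V,E)$. Blocks therefore spoil at most $4q/\mu$ rounds.

Next, the answer to any query is either independent of $\chi$, or determined by whether $\chi(y,r)=i$ for a single triple $(y,r,i)$. In the second case, call the query a *trial* for $(y,r)$. A crowd point $y$ is exposed for round $r$ of its epoch exactly when some trial for $(y,r)$ succeeds.

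Fix all values of $\chi$ except $\chi(y,r)$. As long as its trials for $(y,r)$ fail, the algorithm tries a fixed sequence of $u\le g$ distinct chains. It succeeds with probability $u/g$, and its expected number of trials is at least
$$\sum_{i=1}^u\Big(1-\frac{i-1}g\Big)\ge\frac u2.$$
Summing over all pairs $(y,r)$, the expected number of exposed pairs is at most $2\,\mathbb E[q]/g$. A round spoiled by a crowd has more than $kB/2$ exposed pairs of its own. Crowds therefore spoil at most $4\,\mathbb E[q]/(gkB)=4\,\mathbb E[q]/\mu$ rounds in expectation. □

Define a distribution $\mathcal D$ as follows. Draw $\chi$, and with probability $1/2$ use the base instance. Otherwise choose a round, one of its targets, and a point of that target, each uniformly, and plant that point.

**Lemma 6.4.** *Let $0\le\epsilon\le1/(2B)$. On $\mathcal D$, a deterministic algorithm either makes at least $\mu J/32$ queries in expectation, or fails to maintain a $(2+\epsilon)$-approximation with probability at least $1/(8k)$.*

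*Proof.* Suppose it makes fewer queries. Then $\mathbb E[q]<\mu J/16$, and by Lemma 6.3 a random round is unspoiled with probability at least $1/2$.

In an unspoiled round, apply Lemma 6.2 to the centers reported on the base instance. The resulting target is chosen with probability at least $1/k$. The chosen point is then unexposed with probability at least $1/2$. If that point is planted, the algorithm reports the same centers, and by Lemma 6.1 they are not a $(2+\epsilon)$-approximation. Since planting occurs with probability $1/2$, the failure probability is at least $1/(8k)$. □

**Theorem 6.5.** *Let $g,h,c,s$ be positive integers with $cs\ge2$ and $k\ge7ghc$. Let $B=(cs)^h$ and $0\le\epsilon\le1/(2B)$. There is a sequence of at most $(gkB)^{hs+5}$ updates, in which every deletion removes the newest point, with the following property.*

*Suppose that, for every metric with distances in $[1,3]$, a randomized algorithm maintains a $(2+\epsilon)$-approximation throughout the sequence with probability at least $2/3$. Then on some such metric its expected amortized number of queries is at least $gB/1280$.*

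*Proof.* Concatenate $32k$ independent instances from $\mathcal D$, with distance 3 between points of different instances. The number of updates is at most
$$320k^2J\le320k\,\mu^{L+2}\le\mu^{L+5},$$
where we used $\mu\ge2k\ge14$.

Given its random bits and the earlier instances, the algorithm is deterministic on the next instance. Points of earlier instances are useless as centers, so Lemma 6.4 applies. Call an instance *costly* if its conditional expected number of queries is at least $\mu J/32$. On every other instance the algorithm fails with conditional probability at least $1/(8k)$.

Suppose the expected number of costly instances is at most $8k$. By Markov's inequality, more than $16k$ are costly with probability at most $1/2$. The probability of passing $16k$ non-costly instances without failure is at most $(1-\frac1{8k})^{16k}\le e^{-2}$. The algorithm would then succeed with probability at most $1/2+e^{-2}<2/3$, a contradiction.

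The expected number of queries is therefore at least $8k\cdot\mu J/32$, and this is attained on some fixed metric. Dividing by $320k^2J$ gives $gB/1280$. □

### 6.5 Consequences

**Corollary 6.6.** *A fully dynamic $(2+\epsilon)$-approximation that is correct in the sense of Theorem 6.5 needs the following expected amortized numbers of queries, even if deletion times are known and $\delta\le3$.*

1. *$\Omega(k/\epsilon)$, if $k\ge7$, $0<\epsilon\le1/4$, and $N$ is sufficiently large in terms of $k$ and $\epsilon$.*
2. *$\Omega\big(k/(\epsilon\log\frac1\epsilon)\big)$, if $0<\epsilon\le1/4$, $k\ge14\log\frac1\epsilon$, and $N\ge(k^2/\epsilon)^{\log(1/\epsilon)+4}$.*
3. *$\Omega(k^h)$ for any fixed integer $h\ge1$, if $k\ge14h$, $0\le\epsilon\le k^{-h}$, and $N\ge k^{(h+1)(h+5)}$.*

*Proof.* Apply Theorem 6.5 with the following parameters.

1. Take $h=c=1$, $s=\lfloor1/(2\epsilon)\rfloor$ and $g=\lfloor k/7\rfloor$.
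2. Take $c=2$, $s=1$, $h=\lfloor\log\frac1\epsilon\rfloor-1$ and $g=\lfloor k/(14h)\rfloor$. Then $\frac1{4\epsilon}<B\le\frac1{2\epsilon}$ and $gkB\le k^2/\epsilon$.
3. Take $g=s=1$ and $c=\lfloor k/(7h)\rfloor$. Then $B=\Omega(k^h)$ and $B\le k^h/2$. □

The first bound is tight up to a constant factor when deletion times are known, since the algorithm of [16] makes $O(k/\epsilon)$ amortized queries for $\delta\le3$. At the smallest admissible $N$, the second bound matches the fully dynamic algorithm of [1] up to a factor polylogarithmic in $k/\epsilon$.

The corollary also separates the two models. For $N=k^{(h+1)(h+5)}$, Theorem 5.2 gives time $O(k^3)$ for sliding windows, against $\Omega(k^h)$ in the third bound. For $k=\lceil\log N\rceil$ and $\epsilon=2^{-\sqrt{\log N}/2}$, it gives $O(\log^4N)$, against $2^{\Omega(\sqrt{\log N})}$ in the second.

**Corollary 6.7 (Amortization Is Necessary).** *Suppose an insertion-only algorithm always holds a $(2+\epsilon)$-approximation, and makes at most $p$ queries in expectation on each single insertion. Then $p$ satisfies the three bounds of Corollary 6.6.*

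*Proof.* We use the standard rollback argument. Save the state before each insertion, and restore it when that point is deleted. This is possible because every deletion in Theorem 6.5 removes the newest point, and it needs no queries. Each state reached is distributed as in an insertion-only run on the current points. We obtain a correct algorithm for the hard sequence with at most $p$ expected queries per update. □

## 7 CONCLUSION AND FUTURE WORK

The cost of precision in dynamic $k$-center depends on how points leave. If they expire in order or are removed at random, the optimal ratio 2 can be maintained in amortized time polynomial in $k$ and $\log N$. If an adversary chooses them, even obliviously, the factor $1/\epsilon$ paid by [4] and its successors is unavoidable.

We have not determined the best exponent of $k$ for ratio 2. The lower bound is $\Omega(k)$ [1], while our upper bounds are quadratic for insertions and cubic for sliding windows. For large $k$ and moderate $\epsilon$, the algorithms of [1, 16] thus remain faster. Our lower bound concerns metrics accessed through distance queries, and does not address points given by coordinates. The case of deletions only, in an unknown adversarial order, is also open.
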